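\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{\bf Edgeworth expansions for the likelihood ratio test of sphericity under high-dimensional non-monotone incomplete data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the null distribution of the likelihood ratio test (LRT) of sphericity based on $N$ incomplete observations from a $p$-variate normal population. The missing pattern is fixed and need not be monotone. We require only that every pair of variables is observed together at least $\delta N$ times. The likelihood may then be unbounded, so the statistic is computed by the EM algorithm from the diagonal starting value. For $C_0\le p\le N/C_0$, where $C_0$ depends only on $\delta$, we prove that its null distribution has an Edgeworth expansion of every order $s$ with error $O(p^{-(s+1)})$, uniformly in $N$ and in the pattern. This is the order known for complete and two-step monotone data, where the proofs rest on exact moment formulas. In the same range, as $p\to\infty$, the chi-square approximation is valid if and only if $p^2/N\to0$, whatever the pattern. An explicit Bartlett factor, built from the numbers of observations shared by pairs and triples of variables, restores the approximation when $p^3/N^2\to0$. The constants in our bounds are not evaluated numerically.
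\end{abstract}

\section{Introduction}
Our subject is the one-sample test of
\begin{equation}\label{eq:H}
H_0:\Sigma=\sigma^2I_p\quad\text{vs.}\quad H_1:\Sigma\ne\sigma^2I_p
\end{equation}
for normal data with unknown mean and unknown $\sigma^2$, when the dimension $p$ is large and the missing values follow no particular order.

For complete data, the likelihood ratio of \citet{mauchly} is well understood in high dimensions. \citet{wakaki} gave an Edgeworth expansion with error bounds, and \citet{jiang} and \citet{wang} proved central limit theorems. \citet{he} showed that the chi-square approximation holds exactly when $p^2/N\to0$, and its Bartlett correction exactly when $p^3/N^2\to0$.

For two-step monotone data, \citet{chang} found the null moments of the likelihood ratio, and \citet{sys} derived expansions for fixed $p$. \citet{sn} then obtained a high-dimensional Edgeworth expansion with computable error bounds. Their paper is our starting point. These results depend on the factorization of a monotone likelihood \citep{anderson}, which makes the characteristic function of the statistic a ratio of gamma functions.

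Item nonresponse, missed visits and planned missingness designs produce non-monotone patterns. For these the factorization is lost, and the likelihood is usually maximized locally by the EM algorithm \citep{dlr}. General theory does not supply the null distribution. The expansion of \citet{lawley} is for fixed dimension, and results such as that of \citet{portnoy} need fewer parameters than observations, whereas here there are $p(p+3)/2$ parameters. High-dimensional covariance tests for randomly deleted entries have been built instead from $U$-statistics \citep{butucea} or from the spectrum of a Gram matrix \citep{li}. We know of no limit theorem for the LRT of \eqref{eq:H} with growing $p$ under a general pattern.

We assume that each pair of variables is observed together at least $\delta N$ times, and that $C_0\le p\le N/C_0$ for a constant $C_0=C_0(\delta)$. Under these conditions we prove the following for the statistic computed by EM from the diagonal starting value.
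\begin{itemize}
\item The Edgeworth expansion of any order $s$ has error $O(p^{-(s+1)})$ under $H_0$, uniformly over patterns (Theorem \ref{thm:1}).
\item As $p\to\infty$, the chi-square approximation holds if and only if $p^2/N\to0$. A closed-form Bartlett factor extends it to $p^3/N^2\to0$ (Theorem \ref{thm:2}).
\end{itemize}
Monotonicity is therefore not needed for the order of accuracy found by Sato and Nakagawa. For two-step data their result remains more precise in two respects: its bounds are numerical, and it allows $p$ close to the number of complete observations.

In place of moment formulas we use Gaussian integration by parts, following \citet{chatterjee} and \citet{np}. It expresses each cumulant as a sum over trees of contracted derivatives, in the spirit of \citet{bk}. The main step is to show that every tree contributes only $O(p^2)$. We write its contribution as a Taylor coefficient of a function obtained by running EM on complex perturbations of the data, and we control these runs by sign symmetry and concentration. The view of EM as a local contraction is used by \citet{bwy}. The strategy of showing that an iteration stays in a good region without being constrained to it appears in \citet{ma}.

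Section \ref{sec:2} defines the statistic. Section \ref{sec:3} bounds its cumulants and sets up the expansion, and Section \ref{sec:4} bounds the error. Section \ref{sec:5} treats critical values, and Section \ref{sec:6} concludes. The lemmas are proved in Appendices \ref{app:A}--\ref{app:C}.

\section{Likelihood ratio test for sphericity}\label{sec:2}
Let $x_1,\dots,x_N$ be independent $N_p(\mu,\Sigma)$ vectors. Put $m_{ij}=1$ if $x_{ij}$ is observed and $m_{ij}=0$ otherwise. The pattern is non-random; a pattern independent of the data is covered by conditioning. Write
\[
N_j=\sum_im_{ij},\quad N_{jk}=\sum_im_{ij}m_{ik},\quad N_{jkl}=\sum_im_{ij}m_{ik}m_{il},\quad n=\sum_{j=1}^pN_j .
\]
We fix $\delta\in(0,1]$ and assume
\begin{equation}\label{eq:A}
\min_{j,k}N_{jk}\ge\delta N,\qquad C_0\le p\le N/C_0,
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $\delta$. No observation has to be complete. The positive constants $C,c$ may change from line to line. They depend only on $\delta$ and on any fixed order or level in the statement, and not on $N$, $p$, $C_0$ or the pattern. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product.

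To absorb the mean, add a variable $x_{i0}=1$ with $m_{i0}=1$, and let $d=p+1$. Let $M=(m_{ij})$, $\bar M=(1-m_{ij})$ and $X=(m_{ij}x_{ij})$ be $N\times d$ matrices, and let $X_i^\top$ be the $i$-th row of $X$. Put $P_i=\diag(m_{i0},\dots,m_{ip})$, $\bar P_i=I-P_i$, and
\[
I+\Delta=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix},\qquad
\Delta_{[i]}=P_i\Delta P_i,\qquad K_i=P_i(I+\Delta_{[i]})^{-1}P_i .
\]
Up to a constant, minus twice the log-likelihood is
\[
\mathcal L(\Delta)=\sum_{i=1}^N\bigl\{\log\det(I+\Delta_{[i]})+X_i^\top K_iX_i\bigr\}.
\]
The matrix $Y$ with rows $y_i^\top=X_i^\top K_i$ satisfies
\begin{equation}\label{eq:Y}
Y=X-W,\qquad W=M\circ(Y\Delta).
\end{equation}
The gradients of $\mathcal L$ in $\Delta$ and in $X$ are $\sum_iK_i-Y^\top Y$ and $2Y$. The conditional means of the missing entries form the matrix $V=\bar M\circ(Y\Delta)$, and one EM step replaces $\Delta$ by
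\begin{equation}\label{eq:EM}
\Psi=\frac1N\Bigl\{(X+V)^\top(X+V)+\sum_i\bar P_i(I+\Delta-\Delta K_i\Delta)\bar P_i\Bigr\}-I .
\end{equation}
Since $N(\Psi-\Delta)=(I+\Delta)(Y^\top Y-\sum_iK_i)(I+\Delta)$, its fixed points are the stationary points of $\mathcal L$.

Let $\bar x_j$ be the mean of the observed values of variable $j$, and $s_j^2$ their variance with divisor $N_j$. The starting value $\Delta^{(0)}$ corresponds to $\mu=\bar x$ and $\Sigma=\diag(s_1^2,\dots,s_p^2)$. As $N>p$, all iterates $I+\Delta^{(t)}$ are almost surely positive definite, and $\mathcal L(\Delta^{(t)})$ is non-increasing \citep{dlr}. The maximum likelihood estimator $\widetilde\Delta$ under $H_0$ has $\mu=\bar x$ and $\widetilde\sigma^2=\sum_jN_js_j^2/n$. The LRT statistic is
\[
\Lambda=\mathcal L(\widetilde\Delta)-\lim_{t\to\infty}\mathcal L(\Delta^{(t)})\in[0,\infty].
\]

A global supremum cannot be used here, because the likelihood may be unbounded \citep[see][]{schafer}. Suppose, for example, that some observation contains a set of variables that no other observation contains in full. Let $v$ be a unit vector with exactly that support, let $\mu$ agree with that observation, and let $\Sigma=I-(1-\eta)vv^\top$. The likelihood tends to infinity as $\eta\downarrow0$.

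Write $\Lambda=\Lambda_1+\Lambda_2$, where
\begin{equation}\label{eq:split}
\Lambda_1=\mathcal L(\widetilde\Delta)-\mathcal L(\Delta^{(0)})=\sum_{j=1}^pN_j\log(\widetilde\sigma^2/s_j^2).
\end{equation}
Both EM and its starting value are equivariant under separate changes of location and scale in each variable. Hence $\Lambda_2$ is a function of the standardized values $(x_{ij}-\bar x_j)/s_j$, and it is independent of $\Lambda_1$ under $H_0$. The null distribution of $\Lambda$ depends only on the pattern, so from now on we take $\mu=0$ and $\Sigma=I_p$.

\begin{lem}\label{lem:1}
Under $H_0$ and \eqref{eq:A}, with probability at least $1-Ce^{-cN}$, the iterates $\Delta^{(t)}$ converge to a strict local maximizer $\widehat\Delta$ of the likelihood, and $\Lambda\le N^2$.
\end{lem}
The proof is in Appendix \ref{app:A}. A monotone likelihood factors into normal regressions and has a single stationary point. For monotone data, $\Lambda$ is therefore the classical statistic $-2\log\lambda$ on the event of Lemma \ref{lem:1}.

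\section{Edgeworth expansions}\label{sec:3}
Because $\Lambda$ may be infinite on a rare event, we let $\kappa^{(k)}$ be the $k$-th null cumulant of $\min(\Lambda,N^2)$. These numbers depend only on the pattern. Put
\[
\omega=(\kappa^{(2)})^{1/2},\qquad T=\frac{\Lambda-\kappa^{(1)}}{\omega},\qquad \widetilde\kappa^{(k)}=\frac{\kappa^{(k)}}{\omega^k}.
\]

The observed entries form a standard normal vector $\xi\in\mathbb R^n$. Let $\xi'$ be an independent copy. For a smooth compactly supported function $F$ on $\mathbb R^n$, define $\Gamma_0=F$ and
\[
\Gamma_k(x)=\int_0^1\E\bigl\langle\nabla F(x),(\nabla\Gamma_{k-1})(vx+\sqrt{1-v^2}\,\xi')\bigr\rangle\,dv ,
\]
as in \citet{np}. The next lemma is the central estimate of the paper. It is proved in Appendix \ref{app:B}.

\begin{lem}\label{lem:2}
Under $H_0$ and \eqref{eq:A}, there is a smooth compactly supported $F:\mathbb R^n\to[0,N^2]$ such that $\Pr(F(\xi)\ne\Lambda)\le Ce^{-cN}$ and, for each fixed $k\ge1$,
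\[
\E|\Gamma_k(\xi)|\le Cp^2 .
\]
\end{lem}

Let $\varphi(u)=\E e^{iuF}$. The Gaussian covariance identity
\[
\operatorname{Cov}(G,H)=\int_0^1\E\bigl\langle\nabla H(\xi),(\nabla G)(v\xi+\sqrt{1-v^2}\,\xi')\bigr\rangle\,dv
\]
gives $\E[\Gamma_{k-1}e^{iuF}]=\varphi(u)\E\Gamma_{k-1}+iu\E[\Gamma_ke^{iuF}]$. Iterating, we obtain for every $k_0\ge1$
\begin{equation}\label{eq:ode}
\varphi'(u)=i\varphi(u)\sum_{k=0}^{k_0-1}(iu)^k\E\Gamma_k+i(iu)^{k_0}\E[\Gamma_{k_0}e^{iuF}].
\end{equation}
Comparing Taylor coefficients at zero shows that the $(k+1)$-th cumulant of $F$ is $k!\,\E\Gamma_k$. It differs from $\kappa^{(k+1)}$ by at most $Ce^{-cN}$. Hence $|\kappa^{(k)}|\le Cp^2$ for each $k\ge2$.

For the first two cumulants we need more. Let $f=(p+2)(p-1)/2$ and
\begin{equation}\label{eq:beta}
\beta_M=\sum_{1\le j<k<l\le p}\frac{N_{jkl}\,(N_{jk}+N_{jl}+N_{kl}-2N_{jkl})}{N_{jk}N_{jl}N_{kl}} .
\end{equation}

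\begin{lem}\label{lem:3}
Under $H_0$ and \eqref{eq:A}, we have $cp^3/N\le\beta_M\le Cp^3/N$ and
\[
|\kappa^{(1)}-f-\beta_M|\le C\Bigl(1+\frac{p^4}{N^2}\Bigr),\qquad
|\omega-p|\le C\Bigl(1+p\sqrt{p/N}\Bigr).
\]
For each fixed $\ell\ge1$, the polynomial $\mathcal P_\ell$ in the data defined by \eqref{eq:poly} satisfies
\[
|\kappa^{(1)}-(\E\mathcal P_\ell-p)|\le C(1+p^{\ell+2}/N^\ell).
\]
\end{lem}
The proof is in Appendix \ref{app:C}. For large $C_0$ it follows that $p/2\le\omega\le2p$, and so
\begin{equation}\label{eq:cum}
|\widetilde\kappa^{(k)}|\le Cp^{-(k-2)}\qquad(k\ge3).
\end{equation}
In the notation of \citet{sn}, put
\[
\gamma_{k,j}=\sum_{s_1+\dots+s_k=j}\ \prod_{a=1}^k\frac{\widetilde\kappa^{(s_a+3)}}{(s_a+3)!}=O(p^{-(k+j)}),
\]
where the $s_a$ are nonnegative integers. The Edgeworth expansion of order $s\ge0$ is
\begin{equation}\label{eq:Q}
Q_s(x)=\Phi(x)-\phi(x)\sum_{k=1}^s\frac1{k!}\sum_{j=0}^{s-k}\gamma_{k,j}h_{3k+j-1}(x).
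\end{equation}
Here $\Phi$ and $\phi$ are the standard normal distribution function and density, and $h_r=(-1)^r\phi^{(r)}/\phi$. In particular $Q_0=\Phi$. The Fourier--Stieltjes transform of $Q_s$ is
\[
\varphi_{T,s}(t)=e^{-t^2/2}\Bigl\{1+\sum_{k=1}^s\frac1{k!}\sum_{j=0}^{s-k}\gamma_{k,j}(it)^{3k+j}\Bigr\}.
\]

\section{Error bounds}\label{sec:4}
Fix $s\ge0$ and let $k_0=3s+8$. By \eqref{eq:cum}, $Q_s(x)$ and $(1+|x|)Q_s'(x)$ are bounded. We may therefore assume that $p$ exceeds a constant depending on $s$ and $\delta$. We may also replace $\Lambda$ by $F$, and the $\kappa^{(k)}$ by the cumulants of $F$, at a cost of $Ce^{-cN}$.

Let $\varphi_T$ be the characteristic function of $T$ after this replacement, and let $t_*=\omega p^{-1/3}$. The smoothing inequality \citep[Section XVI.3]{feller} gives
\[
\sup_x|\Pr(T\le x)-Q_s(x)|\le\frac1\pi(I_1+I_2+I_3)+Cp^{-(s+1)},
\]
where
\[
I_1=\int_{|t|\le t_*}\frac{|\varphi_T-\varphi_{T,s}|}{|t|}dt,\quad
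I_2=\int_{|t|>t_*}\frac{|\varphi_{T,s}|}{|t|}dt,\quad
I_3=\int_{t_*<|t|\le p^{s+1}}\frac{|\varphi_T|}{|t|}dt .
\]

We start with $I_1$. Let $\Theta(u)=\sum_{k=1}^{k_0}\kappa^{(k)}(iu)^k/k!$. By \eqref{eq:ode} and Lemma \ref{lem:2}, $|\varphi'-\Theta'\varphi|\le Cp^2|u|^{k_0}$. Since $\kappa^{(2)}\ge cp^2$ and $|\kappa^{(k)}|\le Cp^2$ for $k\ge3$, the real part of $\Theta$ decreases in $|u|$ on $|u|\le p^{-1/3}$. Integrating $(\varphi e^{-\Theta})'$ on this interval yields
\[
|\varphi(u)-e^{\Theta(u)}|\le Cp^2|u|^{k_0+1}.
\]
After standardization, $e^{\Theta}$ becomes $e^{-t^2/2+\vartheta(1)}$, where
\[
\vartheta(w)=\sum_{k=3}^{k_0}\widetilde\kappa^{(k)}w^{k-2}(it)^k/k! .
\]
Also $e^{t^2/2}\varphi_{T,s}(t)$ is the Taylor polynomial of degree $s$ of $e^{\vartheta(w)}$ about $w=0$, evaluated at $w=1$. For $|t|\le t_*$ and $0\le w\le1$, \eqref{eq:cum} gives $|\vartheta(w)|\le t^2/4$ and $|\vartheta^{(j)}(w)|\le Ct^2(|t|/p)^j$. By Taylor's theorem,
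\[
|e^{-t^2/2+\vartheta(1)}-\varphi_{T,s}(t)|\le Cp^{-(s+1)}(|t|^{s+3}+|t|^{3s+3})e^{-t^2/4}.
\]
Therefore $I_1\le Cp^{2-(k_0+1)/3}+Cp^{-(s+1)}\le Cp^{-(s+1)}$.

The integral $I_2$ is a Gaussian tail with $t_*\ge cp^{2/3}$, so $I_2\le Ce^{-cp}$.

For $I_3$, the independence of $\Lambda_1$ and $\Lambda_2$ gives $|\varphi(u)|\le|\E e^{iu\Lambda_1}|+Ce^{-cN}$. The ratios $N_js_j^2/(n\widetilde\sigma^2)$ have a Dirichlet distribution with parameters $(N_j-1)/2$. With $\zeta=1-2iu$, \eqref{eq:split} gives
\[
|\E e^{iu\Lambda_1}|=\left|\frac{\Gamma((n-p)/2)}{\Gamma((n\zeta-p)/2)}\prod_{j=1}^p\frac{\Gamma((N_j\zeta-1)/2)}{\Gamma((N_j-1)/2)}\right| .
\]
For $h\ge0$ and $\operatorname{Re}z\ge2h+1$, Stirling's formula reads
\[
\log\Gamma(z-h)=(z-h-\tfrac12)\log z-z+\tfrac12\log2\pi+O\bigl((1+h^2)/|z|\bigr).
\]
Apply it with $(z,h)=(N_j\zeta/2,1/2)$ and $(n\zeta/2,p/2)$, and likewise with $\zeta=1$. The coefficients of $\log\zeta$ add up to $-(p-1)/2$. The other main terms have real part independent of $u$, and the errors add up to $O(\sum_jN_j^{-1}+p^2/n)=O(1)$. Hence $|\E e^{iu\Lambda_1}|\le C(1+4u^2)^{-(p-1)/4}$, and $I_3\le C\exp(-cp^{1/3})$.

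Collecting the three bounds proves our main result.

\begin{thm}\label{thm:1}
For each $\delta\in(0,1]$ there is a constant $C_0$ such that the following holds. For each integer $s\ge0$ there is $C=C(\delta,s)$ such that, for all $N$, $p$ and all missing patterns satisfying \eqref{eq:A},
\[
\sup_x\bigl|\Pr(T\le x)-Q_s(x)\bigr|\le Cp^{-(s+1)}\qquad\text{under }H_0,
\]
where $Q_s$ is given by \eqref{eq:Q}.
\end{thm}
For two-step monotone data satisfying \eqref{eq:A}, the expansion parameter $m$ of \citet{sn} is of order $p$. Their error order $m^{-(s+1)}$ is thus the same as ours.

\section{Approximate critical values}\label{sec:5}
\subsection{Chi-square approximation and Bartlett correction}
Let $G_f$ be the $\chi^2_f$ distribution function and $\chi_f^2(\alpha)$ its upper $\alpha$ point.

\begin{thm}\label{thm:2}
Assume $H_0$ and \eqref{eq:A}, with $\delta$ fixed.
\begin{enumerate}
\item[(i)] Along any sequence of patterns with $p\to\infty$,
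\[
\sup_x|\Pr(\Lambda\le x)-G_f(x)|\to0\quad\text{if and only if}\quad p^2/N\to0 .
\]
If $p^2/N\to\infty$, then $\Pr\{\Lambda>\chi_f^2(\alpha)\}\to1$ for every $\alpha\in(0,1)$.
\item[(ii)] With $\rho=f/(f+\beta_M)$ and $\beta_M$ given by \eqref{eq:beta},
\[
\sup_x|\Pr(\rho\Lambda\le x)-G_f(x)|\le C\Bigl(\frac1p+\sqrt{\frac pN}+\frac{p^3}{N^2}\Bigr).
\]
\item[(iii)] For each fixed $\ell\ge1$,
\[
\sup_x\Bigl|\Pr\Bigl(\frac{\Lambda-\E\mathcal P_\ell+p}{p}\le x\Bigr)-\Phi(x)\Bigr|\le C\Bigl(\frac1p+\sqrt{\frac pN}+\frac{p^{\ell+1}}{N^\ell}\Bigr).
\]
\end{enumerate}
\end{thm}

\begin{proof}
In Kolmogorov distance, $\Lambda$ is within $C/p$ of $N(\kappa^{(1)},\omega^2)$ by Theorem \ref{thm:1}. By the Berry--Esseen theorem, $\chi_f^2$ is within $C/p$ of $N(f,2f)$, and $\sqrt{2f}=p+O(1)$. If two normal laws have standard deviations of order $p$, their distance is at most $C/p$ times the sum of the differences of their means and standard deviations. Since $1-\rho=O(p/N)$, Lemma \ref{lem:3} now gives (ii), (iii) and the sufficiency in (i).

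For large $C_0$, the same lemma gives $\kappa^{(1)}-f\ge cp^3/N-C$. Thus
\[
\Pr(\Lambda\le f)\le\Phi(-cp^2/N)+C/p,
\]
whereas $G_f(f)\to1/2$. This proves the necessity. The last claim of (i) follows in the same way from $\chi_f^2(\alpha)=f+O(p)$.
\end{proof}

The number $\E\mathcal P_\ell$ is a finite sum of Gaussian moments. Part (iii) therefore gives an explicit, though increasingly laborious, centering whenever $p\le N^{1-\eta}$ for a fixed $\eta>0$.

\subsection{Examples}
For complete data, $\beta_M=\binom p3/N$. For monotone data with $N_1\ge\dots\ge N_p$, formula \eqref{eq:beta} becomes $\beta_M=\sum_l\binom{l-1}2/N_l$. With two steps, its cubic terms agree with those of the mean implied by the expansion of \citet{sys}.

If each entry is observed independently with probability $\theta$, then $N_{jk}\approx\theta^2N$ and $N_{jkl}\approx\theta^3N$, so that $\beta_M\approx(3/\theta-2)\binom p3/N$. Deleting half of the entries thus multiplies the leading bias of the statistic by four.

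Finally, divide the variables into three equal blocks, and let each third of the sample omit a different block. No observation is complete, the pattern condition in \eqref{eq:A} holds with $\delta=1/3$, and $\beta_M\sim\frac{13}6\binom p3/N$.

\subsection{Cornish--Fisher expansions}
\begin{thm}\label{thm:3}
Assume $H_0$ and \eqref{eq:A}. Fix $\alpha\in(0,1)$, let $z=\Phi^{-1}(1-\alpha)$, and put
\[
x_\alpha=z+\frac{\widetilde\kappa^{(3)}}6(z^2-1)+\frac{\widetilde\kappa^{(4)}}{24}(z^3-3z)-\frac{(\widetilde\kappa^{(3)})^2}{36}(2z^3-5z).
\]
Then $|\Pr(T>x_\alpha)-\alpha|\le Cp^{-3}$.
\end{thm}
\begin{proof}
Expand $Q_2(x_\alpha)$ about $z$. The terms in $\widetilde\kappa^{(3)}$, $\widetilde\kappa^{(4)}$ and $(\widetilde\kappa^{(3)})^2$ cancel, so \eqref{eq:cum} gives $Q_2(x_\alpha)=1-\alpha+O(p^{-3})$. Apply Theorem \ref{thm:1} with $s=2$.
\end{proof}

\section{Conclusions}\label{sec:6}
For every pattern in which all pairs of variables share a fixed fraction of the sample, the LRT statistic computed by EM has Edgeworth expansions of all orders under $H_0$, for $p$ up to a small multiple of $N$. In this range the pattern does not move the boundary $p\asymp\sqrt N$ of the chi-square approximation. It enters the leading correction through the counts $N_{jk}$ and $N_{jkl}$ alone.

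Some bound of the form $p=O(N)$ is needed, since the statistic does not exist for complete data with $p\ge N$. We have not determined the largest admissible ratio $p/N$ or numerical values of the constants. When $p$ is proportional to $N$ we have no closed form for the cumulants, although they can be simulated from the pattern. Non-null distributions and data-dependent missingness are not treated.

\appendix
\numberwithin{equation}{section}
\section{Proof of Lemma \ref{lem:1}}\label{app:A}
Appendix \ref{app:B} needs a version of the lemma for complex data, so we work with complex data from the start. An \emph{array} is a complex $N\times d$ matrix $Z$ with $Z_{i0}=1$, and with $Z_{ij}=0$ whenever $m_{ij}=0$. Real arrays are identified with points of $\mathbb R^n$. Transposition does not include conjugation, so \eqref{eq:Y}, \eqref{eq:EM} and the starting value define rational functions of $Z$. We use Gaussian concentration, Bernstein's inequality and nets of spheres in their standard forms \citep{vershynin}.

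\subsection{Sign symmetry and operator norms}
Let $\xi=(\xi_0,\dots,\xi_k)$ consist of independent standard normal vectors in $\mathbb R^n$, viewed as arrays. The matrices $D=\diag(1,\pm1,\dots,\pm1)$ act by $\xi D=(\xi_0D,\dots,\xi_kD)$. A set is \emph{symmetric} if it is invariant under this action. An $N\times d$ matrix function is \emph{equivariant} if $A(\xi D)=A(\xi)D$, and a $d\times d$ matrix function is equivariant if $A(\xi D)=DA(\xi)D$. Lipschitz constants refer to Frobenius norms.

\begin{lem}\label{lem:4}
Let $A$ be a complex equivariant $L$-Lipschitz matrix function on a symmetric Borel set $\mathcal E$. Suppose that on $\mathcal E$ either
\begin{enumerate}
\item[(a)] $A$ is $N\times d$ and its columns have length at most $a/2$, or
\item[(b)] $A$ is $d\times d$ and its diagonal entries have modulus at most $a$.
\end{enumerate}
Then $\Pr(\xi\in\mathcal E,\ \|A\|>a+2u)\le9^{4d}\exp\{-u^2/(2L^2)\}$ for all $u>0$.
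\end{lem}
\begin{proof}
Extend $A$ to an $L$-Lipschitz function on the whole space by Kirszbraun's theorem. Project its values onto the closed convex set described in (a) or (b). Then average $A(\xi D)D$, or $DA(\xi D)D$, over $D$. The result agrees with $A$ on $\mathcal E$ and satisfies the hypotheses everywhere.

In case (a), equivariance makes $\E A^*A$ diagonal, so $\E\|Ah\|\le a/2$ for each unit vector $h$. Hence $\Pr(\|Ah\|>a/2+u)\le e^{-u^2/(2L^2)}$. The norm $\|A\|$ is at most twice the maximum of $\|Ah\|$ over a $1/2$-net of at most $5^{2d}$ points.

In case (b), the off-diagonal part $A'$ has mean zero. Hence $\Pr(\operatorname{Re}h_1^*A'h_2>u)\le e^{-u^2/(2L^2)}$ for unit vectors $h_1,h_2$. The norm $\|A'\|$ is at most twice the maximum over two $1/4$-nets, each of at most $9^{2d}$ points.
\end{proof}

\subsection{A projected EM algorithm}
Let $r_0=r_0(\delta)$ be small and $C_1=C_1(\delta)\ge1$ large. Put $r_1=C_1\sqrt{p/N}$, and take $C_0$ so large that $r_1\le r_0$. Let $r\in[r_1,r_0]$ and $\varepsilon=\delta r/100$. No constant below depends on $r$.

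Put $S_i=X_iX_i^\top-P_i$, and let $\mathcal G_r$ be the symmetric set of real arrays with
\begin{equation}\label{eq:G}
\Bigl\|\sum_im_{ik}S_i\Bigr\|\le\varepsilon N\qquad(k=0,\dots,p).
\end{equation}
Bernstein's inequality and a net give $\Pr(X\notin\mathcal G_r)\le2d\,9^de^{-cN\varepsilon^2}\le Ce^{-cNr^2}$.

Call an array $Z$ \emph{admissible} if $\|Z-X\|\le\varepsilon\sqrt N$ for some $X\in\mathcal G_r$. Then
\[
\|Z\|\le1.2\sqrt N,\qquad\|Z^\top Z-\diag(N_0,\dots,N_p)\|\le4\varepsilon N .
\]
The means $\bar z_j=(Z^\top Z)_{0j}/N_j$, $j\ge1$, therefore satisfy $\|\bar z\|\le r/25$, and $|(Z^\top Z)_{jj}/N_j-1|\le r/25$. It follows that $\|\Delta^{(0)}(Z)\|\le r$ and $|\widetilde\sigma^2-1|\le r$. On admissible arrays, $\bar z$ and $\Delta^{(0)}$ are $C/\sqrt N$-Lipschitz, and $\widetilde\sigma^2$ is $C/\sqrt{Np}$-Lipschitz.

Let $\Pi_1,\Pi_2,\Pi_3$ be the nearest-point projections, in Frobenius norm, onto the closed convex sets of complex matrices
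\[
\{W=M\circ W,\ \|W\|\le10r\sqrt N\},\qquad\{V=\bar M\circ V,\ \|V\|\le10r\sqrt N\},
\]
and $\mathcal D=\{\Delta=\Delta^\top,\ \|\Delta\|\le r\}$. They are $1$-Lipschitz and commute with sign changes. For admissible $Z$ and $\Delta\in\mathcal D$, define
\[
W=\Pi_1[M\circ((Z-W)\Delta)],\qquad Y=Z-W,\qquad V=\Pi_2[\bar M\circ(Y\Delta)].
\]
The first equation has a unique solution, because its right side is an $r$-contraction in $W$. Note that $\|Y\|\le2\sqrt N$. Define $\Psi$ by \eqref{eq:EM}, with this $V$ and with $Z$ in place of $X$. The projected algorithm is $\Delta\mapsto\Pi_3\Psi$.

\begin{lem}\label{lem:5}
For admissible $Z,Z'$ and $\Delta,\Delta'\in\mathcal D$,
\begin{align}
\|Y\Delta-Y'\Delta'\|_F&\le3\sqrt N\|\Delta-\Delta'\|_F+\|Z-Z'\|_F,\label{eq:L1}\\
\|\Psi-\Psi'\|_F&\le(1-\delta/2)\|\Delta-\Delta'\|_F+CN^{-1/2}\|Z-Z'\|_F,\label{eq:L2}\\
\max_j|\Psi_{jj}|&\le(1-\delta/2)r.\label{eq:L3}
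\end{align}
\end{lem}
\begin{proof}
Let $H=\Delta-\Delta'$. Both $\|W-W'\|_F$ and $\|V-V'\|_F$ are at most $\|Y\Delta-Y'\Delta'\|_F$. So \eqref{eq:L1} follows from
\[
Y\Delta-Y'\Delta'=YH+\{(Z-Z')-(W-W')\}\Delta' .
\]

For \eqref{eq:L2} we vary $Z$ and $\Delta$ separately. The case $\Delta=\Delta'$ follows from \eqref{eq:L1} and $\|Z+V\|\le2\sqrt N$. Now let $Z=Z'$, and choose $X\in\mathcal G_r$ with $\|Z-X\|\le\varepsilon\sqrt N$. Put
\[
a(H)=\|\bar M\circ(XH)\|_F,\qquad b(H)^2=\sum_i\|\bar P_iH\bar P_i\|_F^2 .
\]
The matrices $Y$, $Z+V$ and $Z+V'$ are within $11r\sqrt N$ of $X$ in operator norm, and $\Delta\mapsto\Delta K_i\Delta$ is $Cr$-Lipschitz on $\mathcal D$. Hence $\|V-V'\|_F\le a(H)+Cr\sqrt N\|H\|_F$, and
\[
N(\Psi-\Psi')=X^\top(V-V')+(V-V')^\top X+\sum_i\bar P_iH\bar P_i
\]
up to an error of Frobenius norm at most $CrN\|H\|_F$. The matrix $V-V'$ vanishes at the observed positions. For $G=G^\top$ with $\|G\|_F=1$, we therefore have
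\begin{equation}\label{eq:pair}
N|\tr G^*(\Psi-\Psi')|\le2a(G)a(H)+b(G)b(H)+CrN\|H\|_F .
\end{equation}
Applying \eqref{eq:G} to each column of $H$ gives
\[
a(H)^2\le\sum_{j,k}(N_j-N_{jk}+2\varepsilon N)|H_{jk}|^2 ,
\]
while $b(H)^2=\sum_{j,k}(N-N_j-N_k+N_{jk})|H_{jk}|^2$. Since $H$ is symmetric,
\[
2a(H)^2+b(H)^2\le\sum_{j,k}(N-N_{jk}+4\varepsilon N)|H_{jk}|^2\le(1-\delta+4\varepsilon)N\|H\|_F^2 .
\]
The same holds for $G$. The Cauchy--Schwarz inequality in \eqref{eq:pair} proves \eqref{eq:L2} when $r_0$ is small.

Finally, $(Z^\top V)_{jj}=0$ because $Z$ and $V$ have disjoint supports. So \eqref{eq:EM} gives $|\Psi_{jj}|\le4\varepsilon+100r^2+(1-\delta)r+2r^2$, which implies \eqref{eq:L3}.
\end{proof}

In the rest of this appendix, superscripts $(t)$ refer to the projected algorithm started at $\Delta^{(0)}(Z)$. By Lemma \ref{lem:5} it converges, with
\begin{equation}\label{eq:geo}
\|\Delta^{(t)}-\Delta^{(\infty)}\|_F\le2r\sqrt d\,(1-\delta/2)^t .
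\end{equation}
Define the $N\times d$ matrix $g(Z)$ by $g_{i0}=0$ and
\[
g_{ij}=2m_{ij}(Z_{ij}-\bar z_j)/\widetilde\sigma^2-2Y^{(\infty)}_{ij}\qquad(j\ge1).
\]
By Lemma \ref{lem:5} and induction on $t$, there is $C_2=C_2(\delta)\ge1$ such that the maps
\[
\sqrt N\Delta^{(t)},\quad\sqrt N\Psi^{(t)},\quad Y^{(t)}\Delta^{(t)}\quad(0\le t\le\infty)\qquad\text{and}\qquad g
\]
are $C_2$-Lipschitz on admissible arrays. They are all equivariant. Since $\|W^{(\infty)}\|\le10r\sqrt N$, $\|\bar z\|\le r$ and $|\widetilde\sigma^2-1|\le r$, we may also assume that
\begin{equation}\label{eq:g}
\|g(Z)\|\le C_2r\sqrt N .
\end{equation}

\subsection{The projections are inactive}
Call an array $Z$ \emph{$r$-regular} if it lies within $\varepsilon\sqrt N/2$ of $\mathcal G_r$ in operator norm and, for all $t$,
\[
\|M\circ(Y^{(t)}\Delta^{(t)})\|\le7r\sqrt N,\qquad\|\Psi^{(t)}\|\le(1-\delta/8)r .
\]
Then also $\|\bar M\circ(Y^{(t)}\Delta^{(t)})\|\le9r\sqrt N$. Let $\mathcal B(Z)$ be the open Frobenius ball of arrays with center $Z$ and radius $\varepsilon\sqrt N/(2C_2)$. If $Z$ is $r$-regular, every array in $\mathcal B(Z)$ is admissible, and by the Lipschitz bounds no projection changes its argument there. On $\mathcal B(Z)$ the projected algorithm is thus the EM recursion itself. Its iterates are holomorphic and converge uniformly, so $\Delta^{(\infty)}$ and $g$ are holomorphic on $\mathcal B(Z)$.

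\begin{lem}\label{lem:6}
Let $Z(\xi)$ be an equivariant $2$-Lipschitz map on a symmetric Borel set $\mathcal E$, whose values are arrays within $\varepsilon\sqrt N/2$ of $\mathcal G_r$ in operator norm. Then
\[
\Pr(\xi\in\mathcal E,\ Z(\xi)\text{ is not $r$-regular})\le Ce^{-cNr^2}.
\]
\end{lem}
\begin{proof}
The columns of $M\circ(Y^{(t)}\Delta^{(t)})$ have length at most $2r\sqrt N$. Apply Lemma \ref{lem:4}(a) to this matrix with $u=r\sqrt N$. Apply Lemma \ref{lem:4}(b) to $\Psi^{(t)}$ with $u=\delta r/8$, using \eqref{eq:L3}. For each $t$, outside an event of probability $2\cdot9^{4d}e^{-cNr^2}$, we get
\[
\|M\circ(Y^{(t)}\Delta^{(t)})\|\le6r\sqrt N,\qquad\|\Psi^{(t)}\|\le(1-\delta/4)r .
\]
By \eqref{eq:geo} there is $t_0\le C\log p$ such that $\|\Delta^{(t)}-\Delta^{(t_0)}\|_F\le\delta r/8$ for all $t>t_0$. By \eqref{eq:L1} and \eqref{eq:L2}, the bounds for $t\le t_0$ then imply regularity. A union bound over $t\le t_0$ finishes the proof, since $Nr^2\ge C_1^2p$ and $C_1$ is large.
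\end{proof}

Taking $Z=X$ and $\mathcal E=\mathcal G_r$ shows that the data are $r$-regular with probability at least $1-Ce^{-cNr^2}$. Let $X\in\mathcal G_r$ be $r$-regular. Then EM converges to the fixed point $\widehat\Delta=\Delta^{(\infty)}$, which is stationary. The second derivative of $\mathcal L$ at $\widehat\Delta$ in a real symmetric direction $H$ is
\begin{align*}
\sum_i\{2y_i^\top HK_iHy_i-\tr(K_iHK_iH)\}
&\ge\frac{2\|M\circ(YH)\|_F^2}{1+r}-\frac{\sum_{j,k}N_{jk}H_{jk}^2}{(1-r)^2}\\
&\ge(\delta-Cr)N\|H\|_F^2 .
\end{align*}
The last step uses \eqref{eq:G} and $\|Y-X\|\le10r\sqrt N$. Hence $\widehat\Delta$ is a strict local maximizer of the likelihood.

For any real $r$-regular $X$, we have $\Lambda=\mathcal L(\widetilde\Delta)-\mathcal L(\widehat\Delta)$ at the real points of $\mathcal B(X)$. Both estimators are stationary in their own models, so at these points
\begin{equation}\label{eq:env}
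\nabla\Lambda=g,\qquad0\le\Lambda\le CNp\le N^2 .
\end{equation}
The choice $r=r_0$ proves Lemma \ref{lem:1}. \qed

\section{Proof of Lemma \ref{lem:2}}\label{app:B}
We use the following fact here and in Appendix \ref{app:C}. Suppose that $\E U^2\le CN^C$, that $a\ge1$, and that $b>0$ is fixed. Then
\begin{equation}\label{eq:int}
\Pr(|U|>Car^b)\le Ce^{-cNr^2}\ \text{ for all }r\in[r_1,r_0]\quad\Longrightarrow\quad\E|U|\le Ca(p/N)^{b/2}.
\end{equation}
To see this, integrate the tail bound up to $r_0$, and use the Cauchy--Schwarz inequality on the remaining event of probability $Ce^{-cN}$.

\medskip\noindent\emph{Construction of $F$.}
Let $\mathcal R\subset\mathbb R^n$ be the compact set of real $r_0$-regular arrays. For large $C_0$, the balls $\mathcal B(X)$ with $X\in\mathcal R$ have radius at least $5$. Let $\chi$ be the convolution of the indicator of the $2$-neighborhood of $\mathcal R$ with a product of $n$ copies of a fixed smooth bump density, rescaled to $[-n^{-1/2},n^{-1/2}]$. Then $\chi=1$ within distance $1$ of $\mathcal R$, and $\chi=0$ beyond distance $3$.

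Put $F=\chi\Lambda$, extended by zero. Then $F=\Lambda$ near $\mathcal R$, and $\Pr(X\notin\mathcal R)\le Ce^{-cN}$. By \eqref{eq:env} and Cauchy's estimates for $g$, the function $F$ is smooth, takes values in $[0,N^2]$, and has partial derivatives of each fixed order bounded by $CN^C$.

\medskip\noindent\emph{Reduction to trees.}
For a tree $\tau$ on $\{0,\dots,k\}$, define $F_\tau(x^0,\dots,x^k)$ as follows. At each vertex $a$ place the derivative tensor of $F$ at $x^a$ whose order is the degree of $a$, and contract along the edges. We claim that $\Gamma_k(\xi_0)$ is a sum of $k!$ terms of the form
\[
\int_{[0,1]^k}w(v)\,\E[F_\tau(X^0,\dots,X^k)\mid\xi_0]\,dv,\qquad X^a=\sum_{b=0}^kc_{ab}(v)\xi_b\in\mathbb R^n,
\]
where $|w|\le1$ and $\sum_bc_{ab}^2=1$. This is clear for $k=0$. In passing from $\Gamma_{k-1}$ to $\Gamma_k$, differentiation in the direction $\nabla F$ attaches a new leaf to one of the $k$ vertices $a$, with a factor $c_{a0}$. The substitution $\xi_0\mapsto v_k\xi_0+(1-v_k^2)^{1/2}\xi_k$ in the old vertices preserves the normalization. The claim follows by induction.

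It remains to prove $\E|F_\tau(X^0,\dots,X^k)|\le Cp^2$ for $k\ge1$, uniformly in the $c_{ab}$. Each $X^a$ is distributed as the data and is an equivariant $1$-Lipschitz function of $\xi$.

\medskip\noindent\emph{A generating function.}
Relabel the vertices so that $0$ is a leaf with neighbor $1$, and root the tree at $0$. Fix $r\in[r_1,r_0]$. Let $\mathcal E$ be the symmetric event that every $X^a$ lies in $\mathcal G_r$, and let $\eta=\delta/(200kC_2)$. For $\xi\in\mathcal E$ and $z\in\mathbb C^k$ with $\max_a|z_a|\le\eta$, define, from the leaves towards the root,
\[
Z^a(z)=X^a+\sum_{b\text{ a child of }a}z_b\,g(Z^b(z))\qquad(a=1,\dots,k),
\]
and put $Z^0=X^0$. By induction, \eqref{eq:g} gives
\[
\|Z^a-X^a\|\le k\eta C_2r\sqrt N=\varepsilon\sqrt N/2,
\]
so these arrays are admissible and the definition makes sense. Since $k\eta C_2\le1/2$, the same induction shows that $Z^a(z)$ is equivariant and $2$-Lipschitz in $\xi$, and that
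\[
\|Z^a(z)-Z^a(z')\|_F\le2kC_2r\sqrt{Nd}\,\max_b|z_b-z_b'| .
\]
Hence the polydisc has a non-random net of at most $Cp^k$ points, including $0$, with the following property: for every $z$ there is a net point $z'$ such that $Z^a(z)\in\mathcal B(Z^a(z'))$ for all $a$.

Apply Lemma \ref{lem:6} at each net point. The factor $p^k$ in the union bound is absorbed because $Nr^2\ge p$. With probability at least $1-Ce^{-cNr^2}$, we find that $\xi\in\mathcal E$, that all $Z^a(z')$ are $r$-regular, and that all $X^a$ lie in $\mathcal R$. On this event $g$ is holomorphic near every $Z^a(z)$, and $g=\nabla F$ at real points near every $X^a$. By induction the $Z^a$ are holomorphic in $z$, and so is
\[
h(z)=z_1\tr\{g(X^0)^\top g(Z^1(z))\}.
\]
By \eqref{eq:g}, $|h|\le C_2^2r^2Nd$ on the polydisc.

The coefficient of $z_1\cdots z_k$ in $h$ is $F_\tau(X^0,\dots,X^k)$. Indeed, let $b_1,\dots,b_q$ be the children of $a$, and put $U_b=z_bg(Z^b)$. The functions $U_{b_1},\dots,U_{b_q}$ depend on disjoint sets of variables, and $U_b$ is divisible by $z_b$. In the Taylor series of $g(X^a+\sum_jU_{b_j})$, the only term that contains each $z_{b_j}$ exactly once is therefore $D^qg(X^a)[U_{b_1},\dots,U_{b_q}]$. Induction from the leaves identifies the coefficient.

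Cauchy's estimate now gives $|F_\tau|\le\eta^{-k}C_2^2r^2Nd\le CNpr^2$ on this event. Since $|F_\tau|\le CN^C$ everywhere, \eqref{eq:int} yields $\E|F_\tau|\le Cp^2$. \qed

\section{Proof of Lemma \ref{lem:3}}\label{app:C}
It suffices to treat the mean and variance of $F$.

\subsection{Polynomial approximation}
Let $R(\Delta)=\mathcal L(0)-\mathcal L(\Delta)$. Whenever EM converges,
\begin{equation}\label{eq:dec}
\Lambda=R(\widehat\Delta)-\sum_{j=1}^pN_j\bar x_j^2-\psi,\qquad\psi=n(\widetilde\sigma^2-1-\log\widetilde\sigma^2).
\end{equation}
The sum has mean $p$. On admissible real arrays, $|\psi|+\|\nabla\psi\|^2\le Cn(\widetilde\sigma^2-1)^2$. This bound has expectation $O(1)$, because $n\widetilde\sigma^2\sim\chi^2_{n-p}$ and $p^2\le Cn$.

Put $e_m(\Delta)=\sum_i\tr(S_i\Delta_{[i]}^m)$ and $q_m(\Delta)=\sum_i\tr\Delta_{[i]}^m$. The Taylor polynomial of $R$ of degree $k$ is
\[
R^{[k]}(\Delta)=\sum_{m=1}^k(-1)^{m-1}\{e_m(\Delta)+(1-1/m)q_m(\Delta)\}.
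\]
Let $S=\sum_iS_i$ and $B=(1/N_{jl})_{0\le j,l\le p}$. Fix $\ell\ge1$, put $k=2\ell+1$, and define
\begin{equation}\label{eq:poly}
A_0=0,\qquad A_{a+1}=A_a+B\circ\nabla R^{[k]}(A_a),\qquad\mathcal P_\ell=R^{[k]}(A_\ell),
\end{equation}
where the gradient is taken in the space of symmetric matrices. In particular $A_1=B\circ S$. With $Y_0=X$ and $Y_{a+1}=M\circ(Y_a\Delta)$, we have
\begin{equation}\label{eq:grad}
\nabla R^{[k]}(\Delta)=S-\sum_i\Delta_{[i]}-\sum_i(S_i\Delta P_i+P_i\Delta S_i)
+\sum_{m=2}^{k-1}(-1)^m\Bigl(\sum_{a+b=m}Y_a^\top Y_b-\sum_i\Delta_{[i]}^m\Bigr).
\end{equation}

Say that an equivariant matrix function of $X$ has \emph{order $\nu$} if the following holds for every $r\in[r_1,r_0]$. On a symmetric set of probability at least $1-Ce^{-cNr^2}$, its operator norm is at most $Cr^\nu$ and it is $Cr^{\nu-1}N^{-1/2}$-Lipschitz. Then $X/\sqrt N$ has order $0$. By Appendix \ref{app:A}, $S/N$ and $\widehat\Delta$ have order $1$.

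Orders add under matrix multiplication. An entrywise product with a non-random matrix with bounded entries preserves the order. Indeed, it preserves the Lipschitz bound and the bounds on columns and diagonal entries, and Lemma \ref{lem:4}, with $u$ a large multiple of $r^\nu$, restores the bound on the operator norm. Thus $Y_a(\Delta)/\sqrt N$ has order $a$ whenever $\Delta$ has order $1$. By \eqref{eq:grad}, each $A_a$ has order $1$.

The estimates below hold with probability at least $1-Ce^{-cNr^2}$. If $\Delta$ and $\Delta'$ have order $1$, induction on $a$ gives
\[
\|Y_a(\Delta)-Y_a(\Delta')\|_F\le C\sqrt Nr^{a-1}\|\Delta-\Delta'\|_F .
\]
Also $\|\sum_iS_iHP_i\|_F\le\varepsilon N\|H\|_F$ for every $H$, by \eqref{eq:G} applied to each column. Since $B\circ\sum_i\Delta_{[i]}=\Delta$, \eqref{eq:grad} yields
\begin{equation}\label{eq:step}
\|\Delta-\Delta'+B\circ\{\nabla R^{[k]}(\Delta)-\nabla R^{[k]}(\Delta')\}\|_F\le Cr\|\Delta-\Delta'\|_F .
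\end{equation}

At $\widehat\Delta$ we have $Y^\top Y-\sum_iK_i=0$. To pass from this expression to \eqref{eq:grad}, we replace $Y$ by $\sum_{a<k}(-1)^aY_a$, discard the products $Y_a^\top Y_b$ with $a+b\ge k$, and truncate the series for $K_i$. The replacement changes $Y$ by at most $Cr^k\sqrt{Np}$ in Frobenius norm, and both matrices have operator norm at most $C\sqrt N$. The discarded terms have operator norm at most $CNr^k$. Hence
\[
\|\nabla R^{[k]}(\widehat\Delta)\|_F\le CN\sqrt p\,r^k .
\]
Starting from $\|\widehat\Delta\|_F\le r\sqrt d$ and using \eqref{eq:step}, we obtain
\begin{equation}\label{eq:Aa}
\|A_a-\widehat\Delta\|_F\le C\sqrt p\,r^{a+1}\qquad(0\le a\le\ell).
\end{equation}

Along the segment from $\widehat\Delta$ to $A_\ell$, each $Y_a/\sqrt N$ is a polynomial in the segment parameter whose coefficients have order $a$. So \eqref{eq:step} holds on the whole segment, and $\|\nabla R^{[k]}\|_F\le CN\sqrt p\,r^{\ell+1}$ there. Moreover $|R(\widehat\Delta)-R^{[k]}(\widehat\Delta)|\le CNpr^{k+1}$. Therefore
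\[
|R(\widehat\Delta)-\mathcal P_\ell|\le CNp\,r^{2\ell+2}.
\]
By \eqref{eq:dec} and \eqref{eq:int},
\begin{equation}\label{eq:mean}
\E F=\E\mathcal P_\ell-p+O(1+p^{\ell+2}/N^\ell).
\end{equation}
This is the last assertion of the lemma.

\subsection{The mean}
Take $\ell=2$, and grade $\mathcal P_2$ by its degree in $S_1,\dots,S_N$. Write $A=A_1$ and $J=\nabla(\frac23q_3-e_2)(A)$. Then $A_2$ equals $A+B\circ J$ plus terms of degree at least $3$. Since
\[
e_1(\Delta)-\tfrac12q_2(\Delta)=\tfrac12\tr(SA)-\tfrac12q_2(\Delta-A),
\]
the components of $\mathcal P_2$ of degrees $2$, $3$ and $4$ are
\[
R_2=\tfrac12\tr(SA),\qquad R_3=\tfrac23q_3(A)-e_2(A),\qquad
R_4=e_3(A)-\tfrac34q_4(A)+\tfrac12\sum_{j,k}\frac{J_{jk}^2}{N_{jk}} .
\]
Directly, $\E R_2=p(p+3)/2=f+p+1$.

Only matrix products and entrywise products with non-random matrices occur in \eqref{eq:poly}. Every term of degree $v$ therefore has the form
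\[
\sum_{i_1,\dots,i_v}\sum_{j_1,\dots,j_v}w(i,j)\,(S_{i_1})_{j_1j_2}(S_{i_2})_{j_2j_3}\cdots(S_{i_v})_{j_vj_1},\qquad|w|\le CN^{1-v}.
\]
Consider the closed walk $j_1,i_1,j_2,\dots,i_v,j_1$ between columns and rows. The expectation of the product is bounded. It vanishes unless each row that occurs does so at least twice, and each edge is traversed an even number of times. For edges at columns $j\ge1$ this follows from $x_{ij}\mapsto-x_{ij}$, and for column $0$ it then follows by parity at each row.

A contributing walk with $a$ distinct rows and $b$ distinct columns thus has $a\le v/2$ and $a+b\le v+1$. Such walks contribute $O(N^{1-v+a}p^b)$ in total. This is $O(p^4/N^2)$ if $v\ge5$, or if $v=4$ and $a=1$. Up to an error $O(p^2/N+p^4/N^2)$, only two kinds of walk remain for $v\ge3$. Both have three distinct nonzero columns.
\begin{itemize}
\item For $v=3$, all three factors come from one row.
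\item For $v=4$, there are two rows, and the walk goes back and forth along a path with four edges. The factors then form two cyclically adjacent pairs of equal entries, so that $j_1=j_3$ or $j_2=j_4$.
\end{itemize}
In both cases the expectation is $1$ if all entries involved are observed, and $0$ otherwise. In the second case, letting the two rows range independently changes the total by $O(p^3/N^2)$.

With sums over ordered triples of distinct indices in $\{1,\dots,p\}$, put
\[
\beta_1=\sum\frac{N_{jkl}}{N_{jk}N_{kl}},\qquad\beta_2=\sum\frac{N_{jkl}^2}{N_{jk}N_{kl}N_{jl}} .
\]
Writing $\simeq$ for equality up to the error above, we read off
\[
\E e_2(A)\simeq\beta_1,\qquad\E q_3(A)\simeq\beta_2,\qquad\E e_3(A)\simeq2\beta_1,\qquad\E q_4(A)\simeq2\beta_1 .
\]
For the last term of $R_4$, note that $J=\sum_i(2A_{[i]}^2-S_iA_{[i]}-A_{[i]}S_i)$. Hence
\[
J_{jk}=-\sum_l(S_{jl\cdot k}A_{lk}+S_{kl\cdot j}A_{lj}),\qquad
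S_{jl\cdot k}=\sum_i\Bigl(m_{ik}-\frac{N_{jkl}}{N_{jl}}\Bigr)(S_i)_{jl}.
\]
We have $S_{jl\cdot j}=0$, so $J_{jj}=0$. For $j\ne k$, the remaining walks in $J_{jk}^2$ have the same $l$ in both factors. For distinct nonzero $j,k,l$,
\[
\E S_{jl\cdot k}^2=N_{jkl}-N_{jkl}^2/N_{jl},\qquad\E S_{jl\cdot k}A_{jl}=0,\qquad\E A_{kl}^2=1/N_{kl}.
\]
It follows that $\frac12\sum_{j,k}\E J_{jk}^2/N_{jk}\simeq\beta_1-\beta_2$. Altogether,
\[
\E(R_3+R_4)\simeq(\tfrac23\beta_2-\beta_1)+(2\beta_1-\tfrac32\beta_1+\beta_1-\beta_2)=\tfrac12\beta_1-\tfrac13\beta_2=\beta_M .
\]
As $p^2/N\le1+p^4/N^2$, \eqref{eq:mean} gives the stated bound for $\kappa^{(1)}$.

Each summand in \eqref{eq:beta} lies between $N_{jkl}/N^2$ and $3/(\delta^3N)$. Let $p_i=\sum_{j\ge1}m_{ij}$. By convexity,
\[
\sum_{j<k<l}N_{jkl}=\sum_i\binom{p_i}3\ge\frac16\sum_i(p_i-2)_+^3\ge\frac N6(\delta p-2)_+^3 .
\]
This proves the two bounds on $\beta_M$.

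\subsection{The variance}
Let $(S)_{jk}$ denote the entries of $S$, and put $u_{jk}=(S)_{jk}^2/N_{jk}$ and
\[
U=R_2-\sum_{j=1}^pN_j\bar x_j^2=\sum_{1\le j<k\le p}u_{jk}+\frac12\sum_{j=1}^pu_{jj}.
\]
Near a point of $\mathcal R$, \eqref{eq:dec} gives $F-U=R(\widehat\Delta)-R_2-\psi$. The gradient of $R(\widehat\Delta)-R_2$ in the data consists of the columns $j\ge1$ of
\[
2W-2M\circ(XA)=2M\circ\{X(\widehat\Delta-A)-W\widehat\Delta\}.
\]
By \eqref{eq:Aa}, its Frobenius norm is at most $C\sqrt{Np}\,r^2$ with probability at least $1-Ce^{-cNr^2}$. The Gaussian Poincar\'e inequality and \eqref{eq:int} then give
\[
\Var(F-U)\le C(1+p^3/N).
\]

For distinct $j,k,l\ge1$, direct calculation gives $\Var u_{jk}=2+6/N_{jk}$ and $\Var u_{jj}=O(1)$. Conditioning on variable $j$ gives
\[
\operatorname{Cov}(u_{jk},u_{jl})=\frac{2N_{jkl}}{N_{jk}N_{jl}},\qquad\operatorname{Cov}(u_{jk},u_{jj})=\frac8{N_j}.
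\]
Terms with disjoint index sets are independent. Hence $\Var U=p^2+O(p+p^3/N)$. The triangle inequality for standard deviations yields $|\omega-p|\le C(1+p\sqrt{p/N})$. \qed

\begin{thebibliography}{99}
\bibitem[Anderson(1957)]{anderson} Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. \emph{J. Amer. Statist. Assoc.}, 52, 200--203.
\bibitem[Balakrishnan et al.(2017)]{bwy} Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Ann. Statist.}, 45, 77--120.
\bibitem[Brydges and Kennedy(1987)]{bk} Brydges, D. C. and Kennedy, T. (1987). Mayer expansions and the Hamilton--Jacobi equation. \emph{J. Stat. Phys.}, 48, 19--49.
\bibitem[Butucea and Zgheib(2016)]{butucea} Butucea, C. and Zgheib, R. (2016). Adaptive test for large covariance matrices with missing observations. arXiv:1602.04310.
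\bibitem[Chang and Richards(2010)]{chang} Chang, W.-Y. and Richards, D. St. P. (2010). Finite-sample inference with monotone incomplete multivariate normal data, II. \emph{J. Multivariate Anal.}, 101, 603--620.
\bibitem[Chatterjee(2009)]{chatterjee} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143, 1--40.
\bibitem[Dempster et al.(1977)]{dlr} Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B}, 39, 1--38.
\bibitem[Feller(1971)]{feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\bibitem[He et al.(2021)]{he} He, Y., Meng, B., Zeng, Z., and Xu, G. (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika}, 108, 741--748.
\bibitem[Jiang and Yang(2013)]{jiang} Jiang, T. and Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. \emph{Ann. Statist.}, 41, 2029--2074.
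\bibitem[Lawley(1956)]{lawley} Lawley, D. N. (1956). A general method for approximating to the distribution of likelihood ratio criteria. \emph{Biometrika}, 43, 295--303.
\bibitem[Li et al.(2026)]{li} Li, H., Pan, G., Yin, Y., and Zhou, W. (2026). Spectral analysis of Gram matrices with missing at random observations: Convergence, central limit theorems, and applications in statistical inference. arXiv:2609.02024.
\bibitem[Ma et al.(2020)]{ma} Ma, C., Wang, K., Chi, Y., and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. \emph{Found. Comput. Math.}, 20, 451--632.
\bibitem[Mauchly(1940)]{mauchly} Mauchly, J. W. (1940). Significance test for sphericity of a normal $n$-variate distribution. \emph{Ann. Math. Statist.}, 11, 204--209.
\bibitem[Nourdin and Peccati(2010)]{np} Nourdin, I. and Peccati, G. (2010). Cumulants on the Wiener space. \emph{J. Funct. Anal.}, 258, 3775--3791.
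\bibitem[Portnoy(1988)]{portnoy} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.}, 16, 356--366.
\bibitem[Sato and Nakagawa(2026)]{sn} Sato, T. and Nakagawa, T. (2026). Edgeworth expansions in sphericity testing under high-dimensional two-step monotone incomplete data and their computable error bounds. arXiv:2603.29120.
\bibitem[Sato et al.(2025)]{sys} Sato, T., Yagi, A., and Seo, T. (2025). Sphericity test on variance-covariance matrix with monotone missing data. \emph{J. Stat. Theory Pract.}, 19, 16.
\bibitem[Schafer(1997)]{schafer} Schafer, J. L. (1997). \emph{Analysis of Incomplete Multivariate Data}. Chapman \& Hall.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wakaki(2007)]{wakaki} Wakaki, H. (2007). Error bounds for high-dimensional Edgeworth expansions for some tests on covariance matrices. Hiroshima Statistical Research Group Technical Report 07-04.
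\bibitem[Wang and Yao(2013)]{wang} Wang, Q. and Yao, J. (2013). On the sphericity test with large-dimensional observations. \emph{Electron. J. Stat.}, 7, 2164--2192.
\end{thebibliography}
\end{document}
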